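# Optimal Multi-round Vote Elicitation under Arbitrary Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

In the worst case, a deterministic protocol for the Borda winner among $m$ candidates needs $\Theta(m\log m)$ bits per voter. We show that $O(m/\log m)$ bits per voter suffice when votes are drawn independently from any common distribution. This is a vanishing fraction of one bit per candidate. Our protocol handles every scoring rule, needs neither the distribution nor a margin of victory, and finds the exact winner with probability $1-\delta$ on every profile. Its expected cost is $O(m\log(1/\delta)/\log m)$ bits per voter, and we prove a matching lower bound for Borda under impartial culture. The saving depends on interaction and on knowing the available candidates. With one round, the cost under impartial culture is $\Theta(m\log\log m)$. If availability is revealed only after elicitation, some priors force a cost of $\Theta(m\log m)$ however many rounds are used.

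## 1 Introduction

How much must voters say before the winner of an election is known? Worst-case analysis gives a discouraging answer for Borda: up to a constant factor, they must report whole rankings [Conitzer and Sandholm, 2005]. Oren, Filmus and Boutilier [2013] asked whether random preferences and a small probability of error change this answer. They studied top-$k$ ballots, allowing candidates to be unavailable. Short ballots turned out to suffice for plurality, but not for Borda under impartial culture. They closed by asking about other rules, richer distributions, and whether several rounds of elicitation can reduce the information needed on average.

We answer the last question for all scoring rules and all i.i.d. priors at once. The hard cases are close elections. When one candidate leads by a wide margin, a small poll identifies it. When the outcome turns on the random fluctuations of the whole electorate, a small poll says almost nothing.

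Our main observation is that these fluctuations also spread the candidates out. Compute the scores of a few randomly chosen candidates, and use them to predict each remaining score. Whatever the prior, almost every candidate then trails the best sampled candidate by $\Omega(\sqrt{\log m})$ times the size of its prediction error. Such a candidate can be dismissed after consulting an $O(1/\log m)$ fraction of the voters. We turn this into a protocol and prove that it is optimal.

## 2 The Model

There are $m$ candidates, forming a set $C$, and $n$ voters with rankings $\pi_1,\dots,\pi_n$. A *scoring rule* is given by reals $\alpha_1\ge\dots\ge\alpha_m$. Voter $i$ awards $x_i(c)=\alpha_j$ points to the candidate $c$ in her $j$th position. The winner maximizes $sc(c)=\sum_i x_i(c)$, with ties broken by a fixed order. Our lower bounds hold even if any top-scoring candidate is accepted. *Borda* is the rule $\alpha_j=m-j$.

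We assume $n\ge m$ and that $m$ exceeds a suitable constant. Asymptotic notation refers to $m\to\infty$, uniformly in $n$, and $\log$ has base 2.

**Protocols.** Voters write bits on a public board and have access to public coins. The board and the coins determine who speaks next, when to stop, and the output. A *round* is a batch of simultaneous self-delimiting messages. As in Conitzer and Sandholm [2005], only bits sent by voters are counted. The *cost* of a protocol is the expected total number of bits, divided by $n$.

**Priors.** A *prior* is any distribution $D$ over rankings, from which the $n$ votes are drawn independently. Mallows models, Plackett–Luce models and their mixtures are examples. The uniform prior is called *impartial culture* (IC).

**Unavailable candidates.** Following Lu and Boutilier [2010] and Oren *et al.* [2013], each candidate may be available independently with probability $p$. The rule is then applied to the votes restricted to the available set $A$. If $A$ is announced before elicitation, we simply rename it $C$. This is the setting of Sections 3–5. In Section 6, $A$ is announced afterwards.

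**Related Work.** Filmus and Oren [2014] gave nearly tight thresholds for top-$k$ ballots under IC. For Borda, prefixes of length $\Omega(m)$ are needed. Kalech *et al.* [2011] and Lu and Boutilier [2011] developed incremental elicitation heuristics. Shah and Yu [2026] study adaptive prefix queries and obtain an $O(\sqrt m)$ competitive ratio for Borda, measured against the shortest certificate made of prefixes. Bounds for unrestricted protocols have concerned the worst case [Conitzer and Sandholm, 2005; de Panafieu *et al.*, 2026] or approximate winners [Service and Adams, 2012]. Sampling finds the exact winner when a large margin is promised [Bhattacharyya and Dey, 2015]. We know of no earlier bound of $o(m\log m)$ for the exact Borda winner under arbitrary priors, and of no tight bound for unrestricted protocols under IC.

Several of our tools are borrowed. Pruning against a random sample goes back at least to Clarkson and Shor [1989], and trimmed least squares to Rousseeuw [1984]. Sequential testing saves a logarithmic factor in sparse recovery [Malloy and Nowak, 2014], and our $\log^*$ elimination schedule resembles that of Agarwal *et al.* [2017]. Lemma 6 is an information inequality of a kind used in distributed estimation [Shamir, 2014; Braverman *et al.*, 2016], where interaction is also known to help [Acharya *et al.*, 2022]. That literature estimates a parameter of a distribution, while we need the exact maximizer in the realized sample. Our main new tool is Lemma 3, which produces the required gap for every distribution.

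**Our results.** Theorems 1 and 5 show that the optimal cost for error $\delta$, maximized over scoring rules and priors, is
$$\Theta\!\left(\frac{m\log(1/\delta)}{\log m}\right)\qquad\text{for }1/m\le\delta\le1/2 .$$
Borda under IC attains this maximum up to a constant. Theorems 7 and 8 measure what is lost without interaction or without knowledge of $A$.

| Setting | Bits per voter | Source |
|---|---|---|
| Worst profile, deterministic | $\Theta(m\log m)$ | Conitzer and Sandholm |
| Multi-round, IC or worst prior | $\Theta(m/\log m)$ | Theorems 1, 5 |
| One round, IC | $\Theta(m\log\log m)$ | Theorem 7 |
| Multi-round, worst prior, $A$ announced afterwards, $n\ge m^5$ | $\Theta(m\log m)$ | Theorem 8 |

Table 1: The cost of Borda. The last three rows allow a small constant error.

## 3 Multi-round Elicitation and Scoring Rules

**Theorem 1** (Upper bound, any prior)**.** *For every scoring rule and every $\delta\in[1/m,1/2]$, there is a protocol with $O(\log^* m)$ rounds such that:*

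1. *on every profile, it outputs the winner with probability at least $1-\delta$;*
2. *under every prior, its cost is $O(m\log(1/\delta)/\log m)$.*

*The implied constants are absolute.*

*Proof.* Set
$$k=\lfloor m^{1/20}\rfloor,\qquad t=k^4,\qquad a=\sqrt{(\ln k)/2}.$$
(From now on $k$ is not a prefix length.) The protocol has four steps.

**Step 1: benchmarks and pilot.** Choose a uniformly random set $K$ of $k$ candidates. Every voter reports their positions, which determines $\theta=\max_{d\in K}sc(d)$. Choose *pilot* voters $I_1,\dots,I_t$ uniformly with replacement. They report their full rankings.

A *residual* for $c\notin K$ is a function of the form
$$f(x)=x(c)-b-\sum_{d\in K}w_d\,x(d),\qquad b,w_d\in\mathbb R .$$
For each $c\notin K$, choose a residual $f_c$ and a set $J_c\subseteq[t]$ with $|J_c|\ge(1-1/k)t$ that minimize
$$\sigma_c^2=\frac1t\sum_{j\in J_c}f_c(x_{I_j})^2 .$$
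The minimum is attained, since it ranges over finitely many least-squares problems. With a fixed convention for ties, everyone can compute $f_c$ and $\sigma_c$ from the board.

**Step 2: exceptions.** Voter $i$ is *exceptional* for $c$ if $f_c(x_i)^2>k\sigma_c^2$. Each voter lists the candidates for which she is exceptional, with their positions. Put $g_{ic}=0$ if $i$ is exceptional for $c$, and $g_{ic}=f_c(x_i)$ otherwise. The board now determines $sc(c)-\sum_i g_{ic}$. If $\sigma_c=0$, every $g_{ic}$ vanishes and $sc(c)$ is known. Candidates with $\sigma_c>0$ become *active*.

**Step 3: elimination.** To *probe* $c$, pick a uniformly random voter $i$. She rounds $g_{ic}/\sigma_c$ to an adjacent integer $\xi$, randomly and without bias, and sends $\xi$ in unary with a sign. Thus $n\sigma_c\xi$ is an unbiased estimate of $\sum_i g_{ic}$.

Let $L_1=\lceil\log(1/\delta)\rceil+8$ and $L_{j+1}=\lceil2^{L_j/2}\rceil$. In stage $j$, each active $c$ receives $L_j$ groups of $\lceil1024\,n/a^2\rceil$ fresh probes. The median of the group averages of $n\sigma_c\xi$ gives an estimate of $\sum_i g_{ic}$, and hence of $sc(c)$. Drop $c$ if its estimated score is below $\theta-a\sigma_c\sqrt n/4$. Stop after the first stage with $L_j\ge2\log\log m$.

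**Step 4: final count.** Every voter reports the positions of the candidates that are still active. Output the best candidate whose score is known exactly.

There are $O(\log^*m)$ stages. Since $L_{j+1}\ge2L_j$, we have $\sum_j2^{-L_j}\le\delta/2$ and $\sum_jL_j=O(\log m)$. We first check that the pilot represents the electorate.

**Lemma 2.** *Fix the profile, $K$, and $c\notin K$. With probability at least $1-e^{-k}$ over the pilot, at most $3n/k$ voters are exceptional for $c$, and $\sum_i g_{ic}^2\le3n\sigma_c^2$.*

*Proof.* Consider the sets $\{f^2>u\}$, for all residuals $f$ and all $u\ge0$. Each is a union of two halfspaces in $\mathbb R^{k+1}$, so they cut out at most $(t+1)^{2k+4}$ subsets of any $t$ points. By the Vapnik–Chervonenkis inequality [Devroye *et al.*, 1996, Theorem 12.5], their frequencies in the pilot and in the electorate all agree to within $1/k$, except with probability
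$$8(t+1)^{2k+4}e^{-t/(32k^2)}\le e^{-k}.$$

Assume they agree. At most $t/k$ pilot entries lie outside $J_c$, and at most $t/k$ entries of $J_c$ are exceptional. This gives the first claim. The pilot average of
$$\min(f_c^2,k\sigma_c^2)=\int_0^{k\sigma_c^2}\mathbf 1[f_c^2>u]\,du$$
is at most $2\sigma_c^2$. Its average over the electorate is therefore at most $3\sigma_c^2$, which gives the second claim. □

Call $c$ *well fitted* if the conclusion of Lemma 2 holds. A probe of a well-fitted candidate has $\mathbb E\xi^2\le4$. By Chebyshev's inequality, a group average errs by more than $a\sigma_c\sqrt n/4$ with probability at most $1/16$. Hence
$$\Pr\big[\text{the stage-}j\text{ estimate errs by more than }a\sigma_c\sqrt n/4\big]\le2^{L_j}16^{-L_j/2}=2^{-L_j}.\tag{1}$$
The winner has score at least $\theta$. It is therefore dropped with probability at most $e^{-k}+\delta/2\le\delta$, and otherwise it is output. This proves the first assertion.

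To bound the cost, we must show that most candidates lie far below $\theta$. The next lemma says that a candidate that rarely beats all the benchmarks also rarely comes near the best of them. Its proof tilts the prior slightly, so that the candidate gains on every benchmark at once.

**Lemma 3.** *Let $y$ be a finitely supported random vector in $\mathbb R^k$. Let $Y$ be the sum of $n\ge k^{20}$ independent copies of $y$, and let $q=\Pr[\max_dY_d<0]$. There are a number $\rho\ge0$, a set $B\subseteq\mathbb R^k$, and a function $h(y)=\sum_dw_dy_d-b$ with $\sum_dw_d=1$, such that*
$$\Pr[y\notin B]\le k^{-2},\qquad\mathbb E\big[h(y)^2\mathbf 1_B(y)\big]\le\rho^2,$$
*and either $\rho=0$ or*
$$\Pr\big[\max_dY_d\le a\rho\sqrt n\big]\le k^{1/4}\sqrt q+O(1/k).$$

*Proof.* Let $\mu_d$ be a median of $y_d$. Let $T_d$ be the least $T\ge0$ with $\Pr[|y_d-\mu_d|>T]\le k^{-3}$. Put
$$B=\{y:|y_d-\mu_d|\le T_d\text{ for all }d\},$$
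so that $\Pr[y\notin B]\le k^{-2}$. If some $T_d=0$, take $h=y_d-\mu_d$ and $\rho=0$. Assume from now on that every $T_d$ is positive.

*Anti-concentration.* By minimality, $\Pr[|y_d-\mu_d|\ge T_d]\ge k^{-3}$. A closed interval of length $T_d/2$ therefore has $y_d$-mass at most $1-k^{-3}$ if it contains $\mu_d$. If it does not, its mass is at most $1/2$.

We use the Kolmogorov–Rogozin inequality [Rogozin, 1961]. If each of $n$ independent variables puts mass at most $1-\varepsilon$ on every closed interval of length $l$, then their sum puts mass $O(L/(l\sqrt{n\varepsilon}))$ on every interval of length $L\ge l$. Thus
$$\Pr[Y_d\in I]=O\!\left(\frac{k^{3/2}\,|I|}{T_d\sqrt n}\right)\quad\text{for every interval }I\text{ with }|I|\ge T_d.\tag{2}$$

*The direction of the tilt.* Let $z_d=(y_d-\mathbb E[y_d\mid B])\mathbf 1_B$, so that $\mathbb Ez_d=0$ and $|z_d|\le2T_d$. Put $\lambda=k^{-4}$, and let $w$ attain
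$$\rho^2=\min_{\sum_dw_d=1}\Big(\mathbb E(w\cdot z)^2+\lambda^2\sum_dw_d^2T_d^2\Big).$$
The quadratic form is positive definite, so $\rho>0$. Take $h(y)=\sum_dw_d(y_d-\mathbb E[y_d\mid B])$. Then $h\mathbf 1_B=w\cdot z$, which gives the second-moment bound.

Let $r=(w\cdot z)/\rho$. This function of $y$ vanishes outside $B$ and satisfies
$$\mathbb Er=0,\qquad\mathbb Er^2\le1,\qquad|r|\le\frac2\rho\sum_d|w_d|T_d\le\frac{2\sqrt k}\lambda .$$
By optimality of $w$, the quantity $\mathbb E[(w\cdot z)z_d]+\lambda^2w_dT_d^2$ is the same for every $d$. Multiplying by $w_d$ and summing shows that it equals $\rho^2$. Since $\lambda|w_d|T_d\le\rho$, we get
$$\mathbb E[ry_d]=\mathbb E[rz_d]=\rho-\lambda^2w_dT_d^2/\rho\ \ge\ \rho-\lambda T_d .\tag{3}$$

*The coupling.* Put $\eta=a/\sqrt n$. Then $\eta|r|<1$, so there is a random vector $y'$ with density $1-\eta r$ relative to $y$. The two laws agree outside $B$ and have total variation distance at most $\eta$. In a maximal coupling, $y\ne y'$ with probability at most $\eta$, and in that case both vectors lie in $B$.

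Let $(Y,Y')$ be the sum of $n$ independent coupled pairs. By (3), $Y_d-Y'_d$ has mean at least $a\sqrt n(\rho-\lambda T_d)$. Its variance is at most $4a\sqrt n\,T_d^2$. Chebyshev's inequality and a union bound give
$$Y'_d\le Y_d-a\rho\sqrt n+2a\lambda T_d\sqrt n\qquad\text{for all }d,\tag{4}$$
except with probability $4k/(a\lambda^2\sqrt n)=O(1/k)$. By (2), we also have
$$Y_d\notin\big[a\rho\sqrt n-2a\lambda T_d\sqrt n,\ a\rho\sqrt n\big]\qquad\text{for all }d,\tag{5}$$
except with probability $O(a\lambda k^{5/2})=O(1/k)$.

When (4) and (5) hold, $\max_dY_d\le a\rho\sqrt n$ implies $\max_dY'_d<0$. The joint density of the $n$ tilted copies has second moment at most $(1+\eta^2)^n\le e^{a^2}$. By Cauchy–Schwarz,
$$\Pr[\max_dY'_d<0]\le e^{a^2/2}\sqrt q=k^{1/4}\sqrt q.\qquad\square$$

Call $c\notin K$ *close* if $\sigma_c>0$ and $sc(c)\ge\theta-a\sigma_c\sqrt n/2$.

**Lemma 4.** *Under every prior, the expected number of close candidates is $O(mk^{-1/4})$.*

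*Proof.* Fix $K$ and $c\notin K$. Apply Lemma 3 to $y_d=x(d)-x(c)$ for $d\in K$, where $x$ is the score vector of a random vote. Then $\max_dY_d=\theta-sc(c)$, and $-h(y)$ is a residual for $c$.

We claim that $\sigma_c\le2\rho$ with probability $1-O(1/k)$. Let $B'=B\cap\{h^2\le k^2\rho^2\}$, so that $\Pr[y\notin B']\le2k^{-2}$. By Markov's inequality, at most $t/k$ pilot entries fall outside $B'$, except with probability $2/k$.

The variable $h^2\mathbf 1_{B'}$ has mean at most $\rho^2$ and variance at most $k^2\rho^4$. Two pilot entries are the same voter with probability $1/n$, and otherwise their votes are independent. The pilot average of $h^2\mathbf 1_{B'}$ thus has variance at most $k^2\rho^4(1/t+1/n)$. It exceeds $4\rho^2$ with probability $O(k^{-2})$, and with probability zero if $\rho=0$. The claim now follows from the minimality of $\sigma_c$.

If $c$ is close and $\sigma_c\le2\rho$, then $\rho>0$ and $\theta-sc(c)\le a\rho\sqrt n$. Hence
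$$\Pr[c\text{ is close}\mid K]\le k^{1/4}\sqrt{q(K,c)}+O(1/k),$$
where $q(K,c)$ is the probability that $c$ strictly outscores every member of $K$.

Now let $K$ and $c\notin K$ be uniformly random. Given the profile and the set $K\cup\{c\}$, the candidate $c$ is uniform in that set. At most one member strictly outscores all the others, so $\mathbb E\,q(K,c)\le1/(k+1)$. Jensen's inequality completes the proof. □

It remains to count bits. By the choice of parameters and Lemma 2, Steps 1 and 2 use $O(nm\log m/k)$ bits in expectation. A probe of a well-fitted candidate uses $O(1)$ bits in expectation, so stage $j$ spends $O(L_jn/\log m)$ bits on such a candidate. For Steps 3 and 4, we split the active candidates into three classes.

* *Well fitted and not close.* By (1), such a candidate survives stage $j$ with probability at most $2^{-L_j}$. Step 3 spends
$$O(n/\log m)\cdot\Big(L_1+\sum_j2^{-L_j}L_{j+1}\Big)=O(nL_1/\log m)$$
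expected bits on it. It reaches Step 4 with probability at most $1/\log^2m$, which adds $O(n/\log m)$.
* *Well fitted and close.* Each uses $O(n\log m)$ expected bits. By Lemma 4, they use $O(nmk^{-1/4}\log m)$ in total.
* *Not well fitted.* Since $|\xi|\le\sqrt k+1$, each uses $O(n\sqrt k+n\log m)$ bits. There are at most $me^{-k}$ of them in expectation.

The total is $O(nmL_1/\log m)$, which proves the second assertion. □

With $\delta=1/\log^2m$ there is only one stage, and it can be run together with Step 2. So three rounds give error $o(1)$ at cost $O(m\log\log m/\log m)$. The proof also works for $n\ge m^\varepsilon$, for any fixed $\varepsilon\in(0,1)$, if we take $k=\lfloor m^{\varepsilon/20}\rfloor$ and let the constants depend on $\varepsilon$. Finally, the protocol never uses the prior, so its guarantee extends to correlated electorates that are i.i.d. given a hidden state.

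## 4 Multi-round Elicitation and Borda Scoring

We now show that Theorem 1 is tight in both $m$ and $\delta$. The bound applies to protocols that know the prior, use any number of rounds, and are correct only on average.

**Theorem 5** (Avg. case lower bound)**.** *Let $\delta\in[1/m,1/2]$. Every protocol that outputs a Borda winner with probability at least $1-\delta$ under IC has cost $\Omega(m\log(1/\delta)/\log m)$.*

*Proof.* Let $\Pi$ be the final board together with the coins. We measure information in nats and use two standard facts about protocols with independent inputs. First, the profiles consistent with a value of $\Pi$ form a product set, so the votes remain independent given $\Pi$. Second,
$$\frac1n\sum_iI(\pi_i;\Pi)\le\frac1nI(\pi_1,\dots,\pi_n;\Pi)\le\text{cost}.\tag{6}$$

Let $y_i(c)$ be the Borda points that $i$ awards to $c$, standardized to mean $0$ and variance $1$. Then $|y_i(c)|\le\sqrt3$. Define
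$$G_c=\frac1{\sqrt n}\sum_iy_i(c),\qquad\mu_c=\mathbb E[G_c\mid\Pi],\qquad v_c=\operatorname{Var}(G_c\mid\Pi),$$
$$U_c=\frac1n\sum_i\mathbb E[y_i(c)\mid\Pi]^2,\qquad Q_c=\frac1n\sum_i\mathbb E[y_i(c)^2\mid\Pi],\qquad V_c=\mathbb EU_c .$$
Conditional independence gives $v_c=Q_c-U_c$. Hence $\mathbb Ev_c=1-V_c$, and the law of total variance gives $\mathbb E\mu_c^2=V_c$. By Jensen's inequality, $\mathbb E(Q_c-1)^2\le2/n$.

**Lemma 6.** $\sum_cV_c\le18\cdot\text{cost}$.

*Proof.* Generate $\pi_i$ by sorting independent uniform variables $\xi_c\in[-\frac12,\frac12]$ in decreasing order. The formula for the mean of an order statistic gives $y_i(c)=\kappa\,\mathbb E[\xi_c\mid\pi_i]$, where $\kappa^2=12(m+1)/(m-1)\le36$. By Jensen's inequality and Hoeffding's lemma,
$$\mathbb Ee^{u\cdot y_i}\le e^{9\|u\|^2/2}\qquad\text{for all }u\in\mathbb R^m .$$
For any distribution $\nu$ on rankings, the variational formula for relative entropy then gives
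$$u\cdot\mathbb E_\nu y_i\le\mathrm{KL}(\nu\,\|\,\mathrm{IC})+9\|u\|^2/2 .$$
Taking $u=\mathbb E_\nu y_i/9$ yields $\|\mathbb E_\nu y_i\|^2\le18\,\mathrm{KL}(\nu\,\|\,\mathrm{IC})$. Apply this to the law of $\pi_i$ given $\Pi$, average over $\Pi$ and $i$, and use (6). □

Write $\bar\Phi$ for the standard normal upper tail. We need Cramér's theorem for bounded summands [Feller, 1943]. If $Z$ has variance $1$ and is a sum of independent centered variables bounded by $M$ in absolute value, then
$$\Pr[Z\ge x]=(1+o(1))\,\bar\Phi(x),\quad\text{uniformly for }x\ge0\text{ as }(1+x)^3M\to0.\tag{7}$$

For $\gamma\in[m^{-1/2},\ln\ln m]$, define $\theta$ by $\bar\Phi(\theta)=\gamma/m$, so that $\theta^2=\Theta(\log m)$. Let $\mathcal H=\{c:G_c\ge\theta\}$. By (7), $\gamma':=\mathbb E|\mathcal H|=(1+o(1))\gamma$.

The entries of a uniform permutation are negatively associated. This property is preserved under sums of independent vectors [Joag-Dev and Proschan, 1983], so
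$$\Pr[\mathcal H=\emptyset]\le\prod_c\Pr[G_c<\theta]\le e^{-\gamma'}.\tag{8}$$
If $\mathcal H$ is nonempty, it contains every winner. Writing $\hat c$ for the output, we obtain
$$\mathbb E|\mathcal H\setminus\{\hat c\}|=\gamma'-\Pr[\hat c\in\mathcal H]\le\gamma'-1+e^{-\gamma'}+\delta .\tag{9}$$

We next bound the same quantity from below. Define $s\ge0$ by $s^2=\frac{100}m\sum_cV_c$. By Lemma 6, the cost is at least $ms^2/1800$, so we may assume $s\le1/2$. Call $c$ *quiet* if
$$c\ne\hat c,\qquad|\mu_c|\le s,\qquad U_c\le s^2,\qquad|Q_c-1|\le n^{-1/4}.$$
This depends only on $\Pi$. By Markov's inequality, the expected number of quiet candidates is at least $(0.98-o(1))m$.

A quiet $c$ has $v_c\ge1-s^2-n^{-1/4}\ge1/2$. Applying (7) conditionally on $\Pi$ gives
$$\Pr[c\in\mathcal H\mid\Pi]\ge(1-o(1))\,\bar\Phi(\theta'),\qquad\theta'=\frac{\theta+s}{\sqrt{1-s^2-n^{-1/4}}}.$$
The normal hazard rate at $x\ge1$ is at most $2x$, so $\bar\Phi(\theta')\ge\bar\Phi(\theta)e^{-(\theta'^2-\theta^2)}$. Also $\theta'^2-\theta^2\le\kappa_0(\theta s+\theta^2s^2)+o(1)$ for an absolute constant $\kappa_0$. Therefore
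$$\mathbb E|\mathcal H\setminus\{\hat c\}|\ge0.97\,\gamma\,e^{-\kappa_0(\theta s+\theta^2s^2)}.\tag{10}$$

If $\delta\ge1/81$, take $\gamma=1$. The right side of (9) is at most $e^{-1}+\frac12+o(1)<0.9$, so (10) forces $\theta s=\Omega(1)$.

If $\delta<1/81$, take $\gamma=\sqrt\delta$. The right side of (9) is at most $\gamma'^2/2+\delta\le2\delta$. The exponential in (10) is then at most $3\sqrt\delta\le\delta^{1/4}$.

In both cases $\theta^2s^2=\Omega(\log(1/\delta))$, and the theorem follows. □

Thus, up to a constant factor, no scoring rule and no prior is harder than Borda under IC. In that case, knowing the prior is of no asymptotic help.

## 5 Single-round Protocols

A single round cannot concentrate its questions on the leading candidates. It must estimate a constant fraction of all scores accurately.

**Theorem 7** (Avg. case, one round)**.** *Under IC, every one-round protocol that outputs a Borda winner with probability at least $1/2$ has cost $\Omega(m\log\log m)$. Cost $O(m\log\log m)$ suffices for success probability $1-o(1)$.*

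*Proof.* We keep the notation of Section 4.

*Lower bound.* Take $\gamma=1$, so that $\theta^2/2=\ln m-O(\ln\ln m)$. We show that a deterministic one-round protocol of cost $\beta m$ succeeds with probability at most
$$e^{-1}+O\big((\beta+1)/\ln\ln m\big)+o(1).\tag{11}$$
This bound is affine in $\beta$, so it extends to randomized protocols by averaging over the coins.

Let $M_i$ be the message of voter $i$. Put $e_{ic}=\mathbb E\operatorname{Var}(y_i(c)\mid M_i)$ and $e_c=\frac1n\sum_ie_{ic}=1-V_c$. An integer variable of variance $v$ has entropy at most $\frac12\ln(2\pi e(v+\frac1{12}))$. So the position of $c$ in $\pi_i$ has conditional entropy at most $\ln m+\frac12\ln(e_{ic}+m^{-2})+1$ given $M_i$. Combining subadditivity of entropy, $\ln m!\ge m\ln m-m$, (6) and convexity, we get
$$\beta m\ge\sum_c\Big(\frac12\ln\frac1{e_c+m^{-2}}-2\Big).$$
Every summand is at least $-3$. Hence the set $W=\{c:e_c<(\ln m)^{-1/2}\}$ satisfies $|W|/m=O((\beta+1)/\ln\ln m)$. It meets $\mathcal H$ with probability at most $\gamma'|W|/m$.

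Now let $c\notin W$. Since there is only one round, $\mu_c$ is a sum of independent centered variables bounded by $\sqrt{3/n}$, with total variance $1-e_c$. Bernstein's inequality gives
$$\Pr[\mu_c\ge\theta(1-e_c/4)]\le\exp\Big(-\frac{\theta^2(1-e_c/2)}{2(1-3e_c/4)}\Big)\le e^{-\theta^2(1+e_c/4)/2}=o(1/m).$$
Likewise, $v_c$ is an average of independent variables in $[0,3]$ and has mean $e_c$. Hoeffding's inequality gives $\Pr[v_c>2e_c]=o(1/m)$.

With probability $1-o(1)$, neither event occurs for any $c\notin W$. In that case Chebyshev's inequality gives
$$\Pr[c\in\mathcal H\mid\Pi]\le\frac{32}{\theta^2e_c}=o(1)\qquad\text{for all }c\notin W.$$
Thus $\Pr[\hat c\in\mathcal H\setminus W]=o(1)$. Success requires $\mathcal H=\emptyset$ or $\hat c\in\mathcal H$, so (11) follows from (8).

*Upper bound.* Each voter rounds every $y_i(c)$, independently and without bias, to an adjacent multiple of $1/\ln^3m$. This takes $O(\log\log m)$ bits per candidate. Put $\varepsilon=1/\ln^2m$. By Hoeffding's inequality, all the $G_c$ are recovered to within $\varepsilon/2$ with probability $1-o(1)$. It suffices to show that the top two values usually differ by more than $\varepsilon$.

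Take $\gamma=\ln\ln m$. By (8), $\mathcal H$ is nonempty with probability $1-o(1)$. If it is nonempty and the top two values are within $\varepsilon$, some pair $c\ne d$ satisfies
$$G_c+G_d\ge2\theta-\varepsilon\qquad\text{and}\qquad|G_c-G_d|\le\varepsilon .$$
Since $\operatorname{Var}(G_c+G_d)\le2$, Bernstein's inequality bounds the probability of the first event by $O(e^{-\theta^2})=O(\gamma^2\theta^2/m^2)$.

Condition on the unordered pair of positions that $c$ and $d$ occupy in each vote. This fixes $G_c+G_d$ and makes $G_c-G_d$ a sum of terms of size $O(n^{-1/2})$ with independent random signs. Its conditional variance is at least $1$, except with probability $e^{-\Omega(n)}$. The Berry–Esseen theorem then bounds the conditional probability of the second event by $O(\varepsilon)$. A union bound over pairs gives $O(\gamma^2\theta^2\varepsilon)+m^2e^{-\Omega(n)}=o(1)$. □

For constant error, interaction therefore reduces the cost of Borda under IC by a factor of $\Theta(\log m\log\log m)$.

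## 6 Elicitation with Unavailable Candidates

Now suppose that all communication ends before $A$ is drawn. The output may depend on both $\Pi$ and $A$. Full rankings always suffice, and for some priors nothing asymptotically cheaper does.

**Theorem 8** (Lower bound, availability announced afterwards)**.** *For each fixed $p\in(0,1)$ there is $\delta_0>0$ such that, for all large $m$, some prior has the following property. If $n\ge m^5$, every protocol that outputs a Borda winner among $A$ with probability at least $1-\delta_0$ has cost $\Omega(m\log m)$.*

*Proof.* The available set will single out a random pair of front-runners. Their contest will depend on which candidate each voter places between them.

*The prior.* Let $\ell=2^r$ satisfy $m/8<\ell\le m/4$. The candidates are:

* *twins* $c_j,c'_j$ for each $j\in\{0,1\}^r$;
* $\ell$ *fillers*;
* $2r$ disjoint groups $S_{u,0},S_{u,1}$ ($u\in[r]$), each consisting of $r^3$ *selectors*;
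* *padding* candidates that bring the total to $m$.

Put $P_j=\bigcup_uS_{u,j_u}$. To draw vote $i$, choose a uniform bijection $\tau_i$ from $\{0,1\}^r$ to the fillers, and independent uniform signs $\varepsilon_{ij}$. Block $j$ is $c_j\succ\tau_i(j)\succ c'_j$ if $\varepsilon_{ij}=1$, and the reverse otherwise. List the blocks in uniformly random order. If block $j$ comes last, insert $P_j$ just before it and the remaining selectors just after it. Put the padding at the bottom. Orders left unspecified are fixed arbitrarily.

*The front-runners.* Fix $A$, and let $A_0$ be the set of available twins and fillers. Any two members of $A_0$ appear in either order with probability $1/2$. An available twin of index $j$ therefore has expected score per vote
$$\frac{|A_0|-1}2+|A\setminus A_0|-\frac{|A\cap P_j|}\ell .$$
The expected score of an available filler is the average of this expression over $j$. A selector or padding candidate never scores more than $|A\setminus A_0|+2$ in a vote.

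Let $j^*$ minimize $|A\cap P_j|$, with ties broken uniformly at random. By symmetry, $j^*$ is uniform. For each $u$, the groups $S_{u,0}$ and $S_{u,1}$ have equally many available members with probability $O(r^{-3/2})$. So with probability $1-o(1)$ the minimizer is unique and $|A_0|\ge9$.

In that case, an available twin of index $j^*$ leads every available candidate outside its pair by at least $1/m$ per vote in expectation. By Hoeffding's inequality, it fails to outscore a given such candidate with probability at most $e^{-n/(2m^4)}\le e^{-m/2}$.

Let $F$ be the event that both twins of index $j^*$ are available. On $F$, apart from an event of probability $o(1)$, all winners belong to this pair. Their score difference is $\sum_i\zeta_i$, where
$$\zeta_i=\varepsilon_{ij^*}\big(1+\mathbf 1[\tau_i(j^*)\in A]\big).$$

*The remaining uncertainty.* Suppose the cost is at most $(\ell\ln\ell)/4$. Let $M_{ij}=\max_f\Pr[\tau_i(j)=f\mid\Pi]$. Subadditivity of entropy and Fano's inequality give
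$$\ln\ell!-I(\pi_i;\Pi)\le\sum_jH(\tau_i(j)\mid\Pi)\le\sum_j\big(\ln2+(1-\mathbb EM_{ij})\ln\ell\big).$$
By (6), the average of $1-\mathbb EM_{ij}$ over $i$ and $j$ is at least $1/2$.

Given $j^*=j$, put $u_f=\mathbb E[\varepsilon_{ij}\mathbf 1[\tau_i(j)=f]\mid\Pi]$. Then
$$\mathbb E[\zeta_i\mid\Pi,A,j^*]=(1+p)\sum_fu_f+\sum_fu_f\big(\mathbf 1[f\in A]-p\big).$$
We have $|\sum_fu_f|\le1$ and $\sum_fu_f^2\le M_{ij}$. Averaged over the availability of the fillers, the square of this conditional mean is at most $(1+p)^2+p(1-p)M_{ij}$. On the other hand, $\mathbb E\zeta_i^2=(1+p)^2+p(1-p)$.

Let $\mu$ and $v$ be the mean and variance of $\Delta=n^{-1/2}\sum_i\zeta_i$ given $(\Pi,A,j^*)$. The $\zeta_i$ are independent under this conditioning. Setting $v_0=p(1-p)/4$, we conclude that $\mathbb Ev\ge2v_0$.

Since $v\le4$, we have $\Pr[v\ge v_0]\ge v_0/4$. Since $\mathbb E\mu^2\le\mathbb E\Delta^2\le4$, we have $\Pr[\mu^2>32/v_0]\le v_0/8$. So with probability at least $v_0/8$,
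$$v\ge v_0\qquad\text{and}\qquad|\mu|/\sqrt v\le6/v_0 .$$
This event depends only on $\Pi$, $j^*$ and the available fillers, so it is independent of $F$. When it occurs, the Berry–Esseen theorem gives each of $\Delta>0$ and $\Delta<0$ conditional probability at least $\bar\Phi(6/v_0)-o(1)$.

The output is fixed by $(\Pi,A)$. On $F$, the output $c_{j^*}$ is wrong when $\Delta<0$. Any other output is wrong when $\Delta>0$, apart from the $o(1)$ event above. The error probability is therefore at least
$$p^2\,\frac{v_0}8\,\bar\Phi(6/v_0)-o(1).$$
Take $\delta_0$ to be half of this positive constant. □

For the worst prior, learning availability after elicitation instead of before raises the cost of Borda by a factor of $\Theta(\log^2m)$.

## 7 Conclusions

For every scoring rule and every i.i.d. electorate, interaction finds the exact winner with $O(1/\log m)$ bits per voter and candidate. Borda under IC shows that this is optimal. The gain is lost if there is only one round, and it can be lost if availability is settled after the vote.

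These results are asymptotic statements about information. Our constants are large, we have not bounded computation, and probes ask voters for derived numerical quantities. A practical version would need simpler questions. Two theoretical problems also remain. We do not know whether the optimal cost for constant error requires a growing number of rounds. Nor do we know whether a Condorcet winner, when one exists, can be found with $o(m)$ bits per voter under every prior.
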